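# Approximating the K-th Best Labeling: Metric Labeling at Exponentially Large Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric labeling problem, each of $n$ objects receives one of $k$ labels. We pay nonnegative assignment costs for the individual choices, and separation costs when related objects receive distant labels. The known approximation algorithms concern the cheapest of the $k^n$ labelings. We ask instead for the $K$-th cheapest, where $K$ is written in binary and may be exponentially large.

For the uniform metric, we give a deterministic polynomial-time $(6+\varepsilon)$-approximation, for every $K$ and every weighted graph of relationships. It rests on a structural theorem: the sorted list of all $k^n$ costs agrees, entry by entry and within a factor of 5, with that of an instance having no relationships at all.

For a metric of aspect ratio $\Delta$, our ratio is $(6+\varepsilon)\Delta$. Assuming the Small-Set Expansion Hypothesis, a ratio of $\Delta/50$ is NP-hard for *every* fixed metric with $\Delta\ge1000$, including three points on a line. Under this hypothesis, the aspect ratio therefore determines the approximability of each fixed metric up to a universal constant. If only $(1-\varepsilon)K$ labelings need be produced, every metric admits a ratio of $O(\varepsilon^{-1}\log n)$.

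**Key Words and Phrases:** Approximation algorithms, counting, Gomory–Hu trees, Markov random fields, metric labeling

## 1. Introduction

### 1.1. Classification Beyond the Best Labeling

Kleinberg and Tardos [2002] introduced metric labeling as a model of classification with pairwise relationships. They gave a 2-approximation for the uniform metric and an $O(\log k\log\log k)$-approximation for general metrics. Both guarantees are independent of the number of objects.

One good labeling does not tell us how strongly the data single it out. When we restore an image, there may be a handful of plausible restorations, or a thousand doubtful patches that can be resolved independently. In the second case, no explicit list of runners-up is informative. We would like to know how the cost grows as we move down the ranking, and to inspect labelings far down without generating those above them.

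### 1.2. The K-th Best Labeling Problem

We are given a graph $G=(P,E)$ on $n$ objects with weights $w_e\ge0$, a metric $d$ on a set $L$ of $k\ge2$ labels, and assignment costs $c(p,a)\ge0$. All numbers are rational. A labeling $f:P\to L$ costs

$$Q(f)=\sum_{p\in P}c(p,f(p))+\sum_{e=(p,q)\in E}w_e\,d(f(p),f(q)).$$

The metric is *uniform* if all its nonzero distances are 1. Its *aspect ratio* $\Delta$ is its largest distance divided by its smallest nonzero distance.

Let $Q_1\le Q_2\le\dots\le Q_{k^n}$ be the costs of all labelings, with multiplicity. In the *$K$-th best labeling problem*, the input also contains an integer $1\le K\le k^n$ in binary. An *$\alpha$-approximation* outputs

- a number $V\le\alpha Q_K$, and
- a polynomial-time procedure that maps the indices $1,\dots,K$ to distinct labelings, each of cost at most $V$.

The second requirement implies $V\ge Q_K$. The case $K=1$ is metric labeling.

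### 1.3. Related Problems

Listing the best solutions one at a time is a classical subject [Lawler 1972]. It has been studied for cuts [Vazirani and Yannakakis 1992] and for Markov random fields [Yanover and Weiss 2003; Fromer and Globerson 2009]. Lawler's method preserves the ratio of an approximation algorithm, but its running time is polynomial in $K$ rather than in $\log K$. Ermon et al. [2013] reach exponential ranks, up to a constant factor in the rank, using an oracle for NP-hard optimization.

The problem is also tied to counting. Counting minimum $s$–$t$ cuts, which are the optimal solutions of a two-label instance, is #P-complete [Provan and Ball 1983]. Approximating their number is as hard as approximately counting independent sets in bipartite graphs [Dyer et al. 2004], for which no polynomial-time scheme is known; see Liu and Yin [2026] for recent progress. We allow error in the cost, and in our main result none in the rank.

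Finally, there are strong upper bounds on the number of small cuts in a graph [Karger and Stein 1996; Fung et al. 2011]. Gupta et al. [2019] obtain such bounds by arguments related to VC dimension. Our problem requires upper and lower bounds that match on every instance and at every rank, in the presence of assignment costs.

### 1.4. The Present Work: Summary of Results

Our main result is a deterministic $(6+\varepsilon)$-approximation for the uniform metric (Theorem 3.6). It handles all ranks at once. We construct an ordering $f_1,f_2,\dots$ of all labelings such that $Q(f_j)\le(6+\varepsilon)Q_j$ for every $j$, and we can pass between $j$ and $f_j$ in polynomial time. We know of no earlier constant-factor approximation at exponential ranks, even for the cuts of a graph.

For cuts, the underlying structural theorem has a particularly simple form. The $K$-th lightest cut of a graph is within a factor of 4 of the $K$-th smallest subset sum of its Gomory–Hu weights, and 4 is best possible (Section 3.1).

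For general metrics we obtain a ratio of $(6+\varepsilon)\Delta$ (Corollary 4.1). The case $K=1$ suggests that $\Delta$ should be replaceable by a function of $k$. Under the Small-Set Expansion Hypothesis, this is false unless P = NP: the best ratio is $\Theta(\Delta)$ for every fixed metric (Theorem 5.2 and Corollary 5.3). Arbitrary metrics do admit a ratio of $O(\varepsilon^{-1}\log n)$ if we give up an $\varepsilon$ fraction of the $K$ labelings (Theorem 4.2).

Two gaps remain. For the uniform metric, the best lower bound we know is the factor 2 inherited from $K=1$ under the Unique Games Conjecture [Manokaran et al. 2008]. We also do not know whether the loss in rank in Theorem 4.2 is necessary.

### 1.5. The Present Work: Repainting, Shattering, and Moats

To produce many cheap labelings, we start from one good labeling and visit the objects in an order taken from a Gomory–Hu tree. At each object we may *repaint* a precomputed set with a new label. The move resembles the expansions of Boykov et al. [2001], and the sets resemble the isolating cuts of Dahlhaus et al. [1994]. Different sequences of choices give different labelings, and we bound the cost by adding up a price for each choice.

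The difficulty is that this bound can be very poor for a particular labeling. We must show that sufficiently many sequences have a low total price, although these need not be the sequences that produce the best labelings. For this we use *order shattering* [Anstee et al. 2002; Felszeghy et al. 2006], which extracts exactly $K$ branching patterns from any $K$ labelings. Each pattern defines a random labeling, and hence a distance between objects. A packing of disjoint balls in this distance, in the manner of the moats of Jünger and Pulleyblank [1995], then pays for the prices. Because we average separately within each pattern, nothing is lost in the count.

## 2. Connections to Other Models

### 2.1. Markov Random Fields

In the metric Markov random fields of Kleinberg and Tardos [2002], the posterior probability of $f$ is proportional to $e^{-Q(f)}$. Our problem thus concerns the $K$ most probable configurations.

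Let $N(B)$ be the number of labelings of cost at most $B$. Given an $\alpha$-approximation with output $V(K)$, set $V(0)=0$ and $V(k^n+1)=\infty$. For any $B\ge0$, binary search finds a $K$ with $V(K)\le\alpha B<V(K+1)$. Then $Q_{K+1}>B$ if $K<k^n$, and so

$$N(B)\le K\le N(\alpha B).$$

In particular, we obtain $N(B)$ exactly whenever no labeling has its cost in $(B,\alpha B]$. This differs from approximating the logarithm of the partition function $\sum_fe^{-Q(f)}$ [Li and Risteski 2016; Cosson and Shah 2021], which is insensitive to cost levels that carry little probability.

### 2.2. Knapsack Problems and Forests

If $G$ has no edges, computing $N(B)$ is a knapsack counting problem. The following lemma is a routine form of the rounded dynamic programs used for such problems [Gopalan et al. 2011; Mihalák et al. 2016].

**Lemma 2.1.** *Suppose that $G$ is a forest, $d$ is any metric, and $0<\varepsilon\le1$. There is a function $\tilde Q$ with $Q\le\tilde Q\le(1+\varepsilon)Q$, and an ordering of all labelings by nondecreasing $\tilde Q$, with the following property. In time polynomial in the input size and $1/\varepsilon$, we can evaluate $\tilde Q$, find the labeling in a given position, and find the position of a given labeling.*

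**Proof.** Scale so that all assignment costs and all products $w_ed(a,b)$ are integers. Add edges of weight zero to make $G$ a tree, and root it.

Compute the value of the subtree at $p$ by starting with $c(p,f(p))$ and processing the children in turn. For a child $u$, add the value of its subtree and the cost of the edge $(p,u)$, and round the total up to $b=\lceil\log_2(4n/\varepsilon)\rceil$ significant bits. Let $\tilde Q(f)$ be the value at the root. There are fewer than $n$ roundings, so the error factor is at most $(1+2^{1-b})^n\le1+\varepsilon$. Only polynomially many values can occur.

Group the labelings of $p$ and its first $i$ child subtrees by the label of $p$ and the current value. For $i\ge1$, each group is a disjoint union of polynomially many Cartesian products of two earlier groups. We can therefore compute all group sizes exactly. Order each union by concatenation, each product lexicographically, and the groups at the root by value. The group sizes let us convert recursively between positions and labelings. □

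## 3. The Uniform Metric

Throughout this section, $d$ is uniform. For $S\subseteq P$, let $\partial(S)$ be the weight of the edges with exactly one end in $S$, and let $c(S,a)=\sum_{u\in S}c(u,a)$.

By the theorem of Gomory and Hu [1961], we can compute in polynomial time a rooted tree on $P$ with the following property. If $p$ has parent $\pi(p)$, then the set $T_p$ consisting of $p$ and its descendants minimizes $\partial(S)$ among all sets that contain $p$ but not $\pi(p)$. Number the objects $1,\dots,n$ so that parents precede their children. For the root, $T_1=P$.

Define the *price* of label $a$ at object $p$ by

$$\lambda(p,a)=\min\{\partial(S)+c(S,a):\ p\in S,\ \pi(p)\notin S\},\tag{1}$$

omitting the condition on $\pi(p)$ at the root.

**Lemma 3.1.** *In polynomial time we can find a set $S(p,a)$ that attains the minimum in (1) and contains no object preceding $p$.*

**Proof.** Add a sink, join it to each object $u$ by an edge of weight $c(u,a)$, and merge $\pi(p)$ into it. A minimum cut between $p$ and the sink gives a minimizer $S$. At the root we are done.

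Otherwise, $S\cup T_p$ contains $p$ but not $\pi(p)$, so $\partial(S\cup T_p)\ge\partial(T_p)$. Submodularity of cuts now gives $\partial(S\cap T_p)\le\partial(S)$. Since assignment costs are nonnegative, $S\cap T_p$ is also a minimizer. □

Let $\mu_p(1)=0$. For $2\le i\le k$, let $\mu_p(i)$ be the $i$-th smallest of the $k$ prices at $p$. For a vector $r\in[k]^n$, where $[k]=\{1,\dots,k\}$, put

$$\mu(r)=\sum_{p}\mu_p(r_p).$$

This is the objective of a labeling instance with no edges. Let $M_1\le\dots\le M_{k^n}$ be its sorted values.

Given a starting labeling $f_0$ and a vector $r$, we construct a labeling $f^r$. For $p=1,\dots,n$, we modify the current labeling as follows.

1. List the labels with the current label of $p$ first, followed by the others in nondecreasing order of their price at $p$. Break ties by a fixed rule.
2. If $r_p=1$, do nothing. Otherwise, take the $r_p$-th label $a$ in the list and assign it to every object of $S(p,a)$.

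**Lemma 3.2.** *The map $r\mapsto f^r$ is a bijection from $[k]^n$ to the set of labelings, computable in both directions in polynomial time. It satisfies $Q(f^r)\le Q(f_0)+\mu(r)$.*

**Proof.** By Lemma 3.1, the label of $p$ never changes after step $p$. Given $r_1,\dots,r_{p-1}$, the $k$ choices of $r_p$ give $p$ each of the $k$ labels once. Every labeling therefore comes from exactly one vector, which we recover by replaying the steps.

Assigning $a$ to all of $S$ increases the assignment cost by at most $c(S,a)$ and the separation cost by at most $\partial(S)$. So step $p$ adds at most the price of its label. If $r_p\ge2$, this price is the $(r_p-1)$-th smallest among $k-1$ of the $k$ prices, and hence is at most $\mu_p(r_p)$. □

We turn to the reverse comparison. View labelings as words in $L^n$. A set $A\subseteq L^n$ *carries* a vector $r\in[k]^n$ if there is a rooted tree of depth $n$ such that

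- every node at depth $p-1$ has exactly $r_p$ children, marked with distinct labels, and
- every path from the root to a leaf spells a word of $A$.

The next lemma is known. It is due to Anstee et al. [2002] for two labels, and follows from the lex game of Felszeghy et al. [2006] in general. We include the short proof.

**Lemma 3.3.** *Every set $A\subseteq L^n$ carries exactly $|A|$ vectors.*

**Proof.** We use induction on $n$. For $n=0$, the empty vector is carried exactly when $A$ contains the empty word.

For $n\ge1$, let $A_a$ be the set of words $x$ with $ax\in A$. Then $A$ carries $(r_1,r')$ exactly when at least $r_1$ of the sets $A_a$ carry $r'$. The number of carried vectors is thus

$$\sum_{r'}\bigl|\{a:A_a\text{ carries }r'\}\bigr|=\sum_a|A_a|=|A|.\qquad\square$$

The main step is to show that cheap labelings can carry only cheap vectors.

**Lemma 3.4.** *If every labeling in $A$ costs at most $B$, and $A$ carries $r$, then $\mu(r)\le4B$.*

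**Proof.** Call $p$ *active* if $r_p\ge2$. Only active objects contribute to $\mu(r)$.

*A random labeling.* We descend a tree witnessing that $A$ carries $r$. If $p$ is inactive, the step from depth $p-1$ is forced. If $p$ is active, the current node offers $r_p$ distinct labels, so the most expensive of them has price at least $\mu_p(r_p)$. We toss a fresh fair coin, taking this label on heads and a fixed different child on tails. Let $H_p$ be the event of heads, and let $f\in A$ be the resulting labeling.

Define $z(u,v)=\Pr[f(u)\ne f(v)]$. This function satisfies the triangle inequality. If $p$ is active and $q<p$, then $f(q)$ is determined before the coin for $p$ is tossed, and it differs from at least one of the two candidates. Hence

$$z(p,q)\ge\tfrac12\qquad\text{whenever $p$ is active and }q<p.\tag{2}$$

It follows that the balls $D_p=\{u:z(p,u)<1/4\}$ around the active objects are pairwise disjoint, and that $\pi(p)\notin D_p$.

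*A random set in each ball.* Fix an active $p$. For $u\in D_p$, let

$$\theta_p(u)=\frac{1-4z(p,u)}{\Pr[f(u)=f(p)\mid H_p]}.$$

The denominator is at least $1-2z(p,u)$, so $0<\theta_p(u)\le1$. Also $\theta_p(p)=1$.

Draw $f$ conditioned on $H_p$, independently draw $\tau$ uniformly from $[0,1]$, and set

$$S_p=\{u\in D_p:\ f(u)=f(p),\ \tau\le\theta_p(u)\}.$$

Probabilities and expectations involving $S_p$ refer to this experiment. By the choice of $\theta_p$,

$$\Pr[u\in S_p]=1-4z(p,u)\qquad(u\in D_p).\tag{3}$$

The set $S_p$ always contains $p$ and excludes $\pi(p)$, and all its members have label $f(p)$. Therefore

$$\mu_p(r_p)\le\lambda(p,f(p))\le\partial(S_p)+\sum_{u\in S_p}c(u,f(u)).\tag{4}$$

We take expectations in (4) and sum over the active objects.

*Assignment costs.* Conditioning on $H_p$ at most doubles the expectation of a nonnegative variable. Since the balls are disjoint, the assignment terms total at most $2\sum_u\mathrm E[c(u,f(u))]$, where $f$ is unconditioned.

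*Separation costs.* We claim that every edge $(u,v)$ satisfies

$$\sum_{p\text{ active}}\Pr[S_p\text{ contains exactly one of }u,v]\le4z(u,v).\tag{5}$$

If neither end lies in a ball, the sum is zero. Up to symmetry, three cases remain.

(i) Suppose $u\in D_p$ and $v$ lies in no ball. By (3), the sum is
$$1-4z(p,u)\le4z(p,v)-4z(p,u)\le4z(u,v).$$

(ii) Suppose $u\in D_p$ and $v\in D_q$, with $p\ne q$. By (3) and (2), the sum is
$$2-4z(p,u)-4z(q,v)\le4\bigl(z(p,q)-z(p,u)-z(q,v)\bigr)\le4z(u,v).$$

(iii) Suppose $u,v\in D_p$, with $\theta_p(u)\ge\theta_p(v)$. For the unconditioned $f$, let
$$x=\Pr[f(u)=f(p)\ne f(v)],\qquad y=\Pr[f(v)=f(p)\ne f(u)].$$
Then $z(p,v)-z(p,u)=x-y$ and $x\le z(u,v)$. If $v\in S_p$, then $u$ also passes its threshold, so $u$ can be missing only because $f(u)\ne f(p)$. Allowing for the conditioning on $H_p$, we get $\Pr[v\in S_p,\,u\notin S_p]\le2y$. The sum in (5) therefore equals
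$$\Pr[u\in S_p]-\Pr[v\in S_p]+2\Pr[v\in S_p,\,u\notin S_p]\le4(x-y)+4y\le4z(u,v).$$

This proves (5). Combining the two kinds of cost,

$$\mu(r)\le2\sum_u\mathrm E[c(u,f(u))]+4\sum_{e=(u,v)\in E}w_ez(u,v)\le4\,\mathrm E[Q(f)]\le4B.\qquad\square$$

We can now compare the two sorted lists.

**Theorem 3.5.** *For every instance with the uniform metric and every $1\le K\le k^n$,*

$$\max\{Q_1,\ M_K/4\}\ \le\ Q_K\ \le\ Q_1+M_K.$$

**Proof.** For the upper bound, apply Lemma 3.2 with an optimal $f_0$ to the $K$ vectors of smallest $\mu$.

For the lower bound, let $A$ consist of $K$ cheapest labelings. It carries $K$ vectors by Lemma 3.3, and each has $\mu(r)\le4Q_K$ by Lemma 3.4. Hence $M_K\le4Q_K$. □

Thus the edgeless objective $Q_1+\mu(r)$ has its $K$-th smallest value between $Q_K$ and $5Q_K$, for every $K$. The algorithm follows.

**Theorem 3.6.** *For the uniform metric and $0<\varepsilon\le1$, there are an ordering $f_1,\dots,f_{k^n}$ of all labelings and nondecreasing numbers $V_j$ such that*

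$$Q(f_j)\le V_j\le(6+\varepsilon)Q_j\qquad\text{for every }j.$$

*The maps $j\mapsto(f_j,V_j)$ and $f_j\mapsto j$ are computable deterministically in time polynomial in the input size and $1/\varepsilon$. In particular, the $K$-th best labeling problem for the uniform metric has a $(6+\varepsilon)$-approximation.*

**Proof.** The deterministic algorithm of Kleinberg and Tardos [2002, Theorem 5.2] gives a labeling $f_0$ with $Q(f_0)\le2Q_1$. Apply Lemma 2.1 to the edgeless objective $\mu$ with accuracy $\varepsilon/4$. This gives a function $\tilde\mu$ and an ordering $r^1,r^2,\dots$ of $[k]^n$. Put

$$f_j=f^{r^j},\qquad V_j=Q(f_0)+\tilde\mu(r^j).$$

By Lemma 3.2, this orders all labelings and $Q(f_j)\le V_j$. Since $\tilde\mu(r^j)$ is the $j$-th smallest value of $\tilde\mu$, it is at most $(1+\varepsilon/4)M_j$. Theorem 3.5 then gives $V_j\le2Q_1+(4+\varepsilon)Q_j\le(6+\varepsilon)Q_j$. □

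With two labels, a minimum cut gives an optimal $f_0$ [Greig et al. 1989], and the ratio improves to $5+\varepsilon$.

### 3.1. Cuts, and a Tight Example

Take two labels and no assignment costs. Both prices at the root are zero, and both prices at any other object $p$ equal its Gomory–Hu weight $\partial(T_p)$. Each bipartition of $P$ corresponds to two labelings, and each subset of the $n-1$ Gomory–Hu edges corresponds to two vectors. Since $Q_1=0$, Theorem 3.5 takes the following form.

**Corollary 3.7.** *Let $C_K$ be the $K$-th smallest weight among the $2^{n-1}$ cuts of a nonnegatively weighted graph, including the trivial cut. Let $\Sigma_K$ be the $K$-th smallest subset sum of its Gomory–Hu weights. Then $\Sigma_K/4\le C_K\le\Sigma_K$.*

Both constants are best possible. If the graph is a tree, then $C_K=\Sigma_K$. In the complete graph with unit weights, every Gomory–Hu weight is $n-1$. At the last rank we then have $\Sigma_K=(n-1)^2$ and $C_K=\lfloor n^2/4\rfloor$, and the ratio tends to 4.

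## 4. General Metrics

Rescale $d$ and the weights so that the nonzero distances lie in $[1,\Delta]$. Let $Q'$ be the objective with the uniform metric, the same assignment costs, and weights $\Delta w_e$. Then $Q\le Q'\le\Delta Q$, so we may apply Theorem 3.6 to $Q'$.

**Corollary 4.1.** *For a metric of aspect ratio $\Delta$, the $K$-th best labeling problem has a deterministic polynomial-time $(6+\varepsilon)\Delta$-approximation.*

When $\Delta$ is large, we can approximate the graph by trees. For a tree $T$ with vertex set $P$, give each tree edge $(p,q)$ the weight $w^T_{pq}=\partial(S)$, where $S$ is one side of $T$ after that edge is deleted.

We use the theorem of Räcke [2008], in its form without additional vertices [Andersen and Feige 2009; Englert et al. 2014]. In polynomial time one can find a distribution on polynomially many such trees so that every pseudometric $z$ on $P$ satisfies

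$$\mathrm E_T\sum_{(p,q)\in T}w^T_{pq}\,z(p,q)\ \le\ \beta\sum_{e=(p,q)\in E}w_e\,z(p,q),\qquad 1\le\beta=O(\log n).\tag{6}$$

**Theorem 4.2.** *For any metric and $0<\varepsilon<1$, we can compute in polynomial time a number $V=O(\varepsilon^{-1}\log n)\,Q_K$ and a polynomial-time indexing of $\lceil(1-\varepsilon)K\rceil$ distinct labelings, each of cost at most $V$.*

**Proof.** Let $Q^T$ be the objective with $(G,w)$ replaced by $(T,w^T)$. Routing each edge of $G$ along its path in $T$ puts load exactly $w^T_{pq}$ on each tree edge. The triangle inequality therefore gives $Q\le Q^T$.

Applying (6) to $z(p,q)=d(f(p),f(q))$ gives $\mathrm E_TQ^T(f)\le\beta Q(f)$. By Markov's inequality, each of the $K$ cheapest labelings satisfies $Q^T(f)\le\beta Q_K/\varepsilon$ with probability at least $1-\varepsilon$. So for some tree in the support, at least $K'=\lceil(1-\varepsilon)K\rceil$ labelings satisfy this bound.

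Apply Lemma 2.1 with accuracy 1 to every tree in the support. Choose the tree whose $K'$-th rounded value $V$ is smallest, and output its first $K'$ labelings. Each has $Q(f)\le V\le2\beta Q_K/\varepsilon$. □

## 5. Hardness of Approximation

We now show that the dependence on $\Delta$ in Corollary 4.1 is the right one. Suppose two labels are close to each other and far from a third. A region that uses the close pair can be labeled in many ways at little cost, but it must pay for its boundary. Finding many cheap labelings then requires finding a large region with a small boundary, as in the unbalanced cut problems of Hayrapetyan et al. [2005].

The *Small-Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer [2010] asserts that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish two kinds of regular graph. In the first kind, some set containing a $\delta$ fraction of the vertices has expansion at most $\eta$. In the second, every such set has expansion at least $1-\eta$. Here the *expansion* of $S$ is $\partial(S)/\mathrm{vol}(S)$, and $\mathrm{vol}(S)$ is its total weighted degree. We normalize the volume of the whole graph to 1.

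We use the main theorem of Raghavendra, Steurer, and Tulsiani [2012]. Under SSEH, for every positive integer $q$ and all $\epsilon,\gamma>0$, it is NP-hard to distinguish between weighted graphs in which

- there are $q$ disjoint sets of volume $1/q$, each with expansion at most $\epsilon+o(\epsilon)$, and those in which
- every set $S$ has expansion at least $\Phi_\epsilon(\mathrm{vol}(S))-\gamma/\mathrm{vol}(S)$.

Here $\Phi_\epsilon(v)$ is the expansion of a halfspace of Gaussian measure $v$ under Gaussian noise with correlation $1-\epsilon/2$.

**Lemma 5.1.** *Assume SSEH. For every integer $q\ge2$ there is a rational $\eta>0$ such that the following two cases are NP-hard to distinguish, for a weighted graph of total volume 1.*

*Yes: some set $S$ has $\mathrm{vol}(S)=1/q$ and $\partial(S)\le\eta$.*

*No: every set $S$ with $1/(4q^2)\le\mathrm{vol}(S)\le1/2$ has $\partial(S)\ge q\eta$.*

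**Proof.** For $v\in[1/(4q^2),1/2]$ and small $\epsilon$, we have $v\Phi_\epsilon(v)\ge\kappa\sqrt\epsilon$, where $\kappa>0$ depends only on $q$. Indeed, the points of the halfspace within $\sqrt\epsilon$ of its boundary have measure $\Omega_q(\sqrt\epsilon)$, and each leaves it with constant probability.

Take $\gamma=\eta=\epsilon$, with $\epsilon$ a sufficiently small rational. In the first case, $\partial(S)\le(\epsilon+o(\epsilon))/q\le\eta$. In the second, $\partial(S)\ge\kappa\sqrt\epsilon-\epsilon\ge q\eta$. □

**Theorem 5.2.** *Assume SSEH, and fix any label metric of aspect ratio $\Delta\ge1000$. Given an instance and an integer $K$, it is NP-hard to distinguish $N(3)\ge K$ from $N(3\Delta/50)\le\sqrt K$, where $K>1$. In particular, it is NP-hard to approximate the $K$-th best labeling problem for this metric within $\Delta/50$.*

**Proof.** Scale the metric so that a closest pair $b,b'$ is at distance 1. Some label $a$ is at distance at least $\Delta/2$ from $b$. After exchanging $b$ and $b'$ if necessary,

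$$R:=d(a,b)\le d(a,b'),\qquad R\ge\Delta/2-1.$$

Let $q=\lfloor R/4\rfloor$. Then $q\ge124$ and $q/2\ge3\Delta/50$.

Take a graph from Lemma 5.1, with $m$ vertices. Below, $\partial$ and $\mathrm{vol}$ refer to its original weights. Set $K=q^{8m}$, and build the following instance.

- Each vertex $v$ is a *core* object, with $c(v,a)=0$ and $c(v,b)=c(v,b')=q\,\mathrm{vol}(v)$. The edges of the graph are retained, with their weights divided by $\eta R$.
- Each core object $v$ has $\lceil8q^2m\,\mathrm{vol}(v)\rceil$ *pendant* objects, each joined only to $v$, by an edge of weight $1/(8m)$. The labels $a,b,b'$ have zero assignment cost at a pendant.
- Every other label has assignment cost $q$ at every object.

There are at most $8q^2m+m\le16q^2m$ pendants, so the construction has polynomial size.

Consider the Yes case, with its set $S$. Give label $a$ to the core objects outside $S$ and to their pendants. Give label $b$ to $S$ and its pendants, and then change any $8m$ of these pendants to $b'$. The assignment costs total 1, the core edges cost at most 1, and the pendant edges cost 1. Since $S$ has at least $8qm$ pendants,

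$$N(3)\ge\binom{8qm}{8m}\ge q^{8m}=K.$$

Now consider the No case, and a labeling of cost at most $q/2$. It uses only $a$, $b$, and $b'$. Let $S$ be the set of core objects not labeled $a$. The assignment costs give $\mathrm{vol}(S)\le1/2$, and the core edges give $\partial(S)\le q\eta/2$. Therefore $\mathrm{vol}(S)<1/(4q^2)$, and $S$ has at most $2m+m=3m$ pendants. There are at most $3^m$ choices for the core labels, and for each of them at most $3^{3m}$ choices for the pendants of $S$.

Any other pendant that is not labeled $a$ costs at least $R/(8m)\ge q/(2m)$. So there are at most $m$ such pendants, and the number of ways to choose and label them is at most

$$\sum_{i\le m}\binom{16q^2m}{i}2^i\le(32e\,q^2)^m.$$

Since $81\cdot32e<124^2\le q^2$, we conclude that

$$N(3\Delta/50)\le N(q/2)\le(81\cdot32e\,q^2)^m\le q^{4m}=\sqrt K.$$

A $(\Delta/50)$-approximation returns $V\le3\Delta/50$ in the Yes case and $V\ge Q_K>3\Delta/50$ in the No case. □

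Every approximation ratio is at least 1, which covers the range $\Delta<1000$. Together with Corollary 4.1, this gives the following classification.

**Corollary 5.3.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For every fixed label metric of aspect ratio $\Delta$, the infimum of the ratios achievable in deterministic polynomial time for the $K$-th best labeling problem lies between $\Delta/1000$ and $6\Delta$.*

For example, take the three labels $0$, $1$, and $\Delta$ on a line. The best labeling can be found exactly by a minimum cut [Ishikawa and Geiger 1998]. Under the assumptions above, the $K$-th best cannot be approximated within $o(\Delta)$.
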